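# Admissible and Minimax Posterior Medians for Group Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal posterior median under a spike and slab prior selects and estimates in one step, but its frequentist justification has rested on rates and limits. We develop its exact decision theory under absolute error, the loss for which it is the Bayes rule. For every design of full column rank $p\ge3$, we give a spike and slab prior whose posterior median thresholds, is admissible, and has smaller risk than least squares at every parameter value. The prior is proper when $p\ge5$. Next we show that both critical dimensions are exact, with no symmetry or smoothness assumption on the prior. A minimax posterior median is least squares if $p\le2$, and cannot come from a proper prior if $p\le4$. Finally, for well conditioned designs and large $p$, the same construction with group or bi-level spikes has the oracle property while remaining admissible and exactly minimax.

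## 1 Introduction

Three demands are often made of an estimator in a regression with grouped predictors:

- It should produce exact zeros, so that groups, or variables within a group, can be dropped.
- It should be minimax, so that nothing is lost against least squares when the truth is not sparse.
- It should be admissible, so that no other estimator is uniformly better.

We study these demands in the model
$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),\tag{1}$$
where $\beta_g$ has length $m_g$, the matrix $X=(X_1,\dots,X_G)$ has rank $p=\sum_g m_g$, and $\sigma^2$ is known.

Under squared error the last two demands are well understood. Least squares can be improved exactly when $p\ge3$ (Stein, 1956). A proper Bayes minimax estimator exists exactly when $p\ge5$ (Strawderman, 1971, 1972; Brown, 1971). Constructions include Berger (1976a), Fourdrinier et al. (1998) and Bhagwat et al. (2026). The first demand cannot be added. An admissible rule is a generalized posterior mean (Brown, 1971) and hence analytic, so a coordinate that vanishes with positive probability vanishes identically. In particular, the positive-part James–Stein rule and the sparse minimax rules of Zhou and Hwang (2005) and Maruyama (2014) are inadmissible.

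Under absolute error the Bayes rule is the marginal posterior median, and a point mass in the prior makes it a thresholding rule (Abramovich et al., 1998; Johnstone and Silverman, 2004). Xu and Ghosh (2015) carried this to grouped predictors. They proved the oracle property for orthogonal designs and recommended the posterior median as a default alternative to the group lasso. Contraction rates and selection consistency for spike and slab posteriors are now available for much more general designs (Castillo et al., 2015; Ning et al., 2020; Yang and Narisetty, 2020). These results do not say whether the posterior median can be safe at every parameter value. There is reason for doubt, since in fixed dimension the oracle property forces the maximal scaled risk to diverge (Yang, 2005; Leeb and Pötscher, 2008).

Less is known about minimaxity when the loss is not quadratic, because Stein's unbiased estimate of risk is unavailable. Brown (1966) proved that the invariant estimator is inadmissible for $p\ge3$ under general losses, by expanding the risk of a very mild shrinkage rule. Berger (1976b) and Brown (1979) developed such expansions further, and we use the same device in Lemma 1. To our knowledge, no admissible minimax thresholding rule has been given, and the dimensions in which a proper prior can have a minimax posterior median have not been determined.

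In this paper we settle both questions, for every design in (1).

| Dimension | Admissible minimax posterior median that thresholds | Minimax posterior median from a proper prior |
|---|---|---|
| $p\le2$ | impossible | impossible |
| $p=3,4$ | exists | impossible |
| $p\ge5$ | exists | exists |

The harder direction is the impossibility for $p=3,4$. A posterior mean is determined by the gradient of the log marginal density, whereas a posterior median under an arbitrary prior can be a step function. We show that minimaxity forces the two to agree up to a derivative and a small remainder. The remainder is summable over dyadic scales, which is what the borderline case $p=4$ requires.

In Section 2 we introduce the prior and prove admissibility and minimaxity. Section 3 proves the converse, and deduces that five is the critical group size for proper priors with independent groups. In Section 4 we show that in high dimension the spikes can be made strong enough for consistent group or bi-level selection. Section 5 is a brief discussion.

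## 2 Minimax Posterior Median with Spike and Slab Prior

### 2.1 Model Formulation

Let $\sigma_j$ be the standard error of the least squares coefficient $\hat\beta_j^{LS}$, and put $\theta_j=\beta_j/\sigma_j$ and $x_j=\hat\beta_j^{LS}/\sigma_j$. By sufficiency, (1) reduces to
$$x=\theta+Z,\qquad Z\sim N_p(0,\Sigma),$$
where $\Sigma$ is a correlation matrix. Fix $K\ge1$ with $K^{-1}I\preceq\Sigma\preceq KI$. We write $|v|$ for the Euclidean norm and $\|v\|^2=v^T\Sigma^{-1}v$, so that $|v_j|\le\|v\|$. The operator $D=\Sigma\nabla$ is the gradient in the coordinates $y=\Sigma^{-1}x$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_0=\phi(0)$.

The risk of an estimator is its total absolute error in units of standard errors,
$$R(\theta,\delta)=\mathbb E_\theta\sum_{j=1}^p|\delta_j(x)-\theta_j|.$$
Least squares has constant risk $R_0=2p\phi_0$. This is the limit of the Bayes risks of increasingly diffuse normal priors, so $\delta$ is minimax if and only if $R(\theta,\delta)\le R_0$ for all $\theta$.

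A *prior* is any nonzero measure $\Pi$ whose marginal density $m(x)=\int\phi_\Sigma(x-\theta)\Pi(d\theta)$ is finite everywhere. A *posterior median* is a measurable $\delta$ such that each $\delta_j(x)$ is a median of $\theta_j$ given $x$.

We will often restrict attention to a line of direction $\Sigma e_j$, parametrized by $t=x_j$. Since $\|v+t\Sigma e_j\|^2=\|v\|^2+2tv_j+t^2$, the likelihood on this line is $\phi(t-\theta_j)$ times a factor free of $t$. Hence there is a measure $\nu$ on $\mathbb R$, depending on the line, such that $m(t)=\int\phi(t-u)\nu(du)$ and the posterior of $\theta_j$ is $\phi(t-u)\nu(du)/m(t)$. In particular,
$$\mathbb E[e^{s(\theta_j-t)}\mid t]=e^{s^2/2}\,m(t+s)/m(t).\tag{2}$$

For $S\subset\{1,\dots,p\}$, let $V_S$ be the space of vectors vanishing off $S$. Let $\mu_S$ be Lebesgue measure on $V_S$, normalized by $\int e^{-\|\theta\|^2/2}\mu_S(d\theta)=1$. Thus $\mu_\emptyset$ is the unit mass at $0$. We write $\mu$ for $\mu_{\{1,\dots,p\}}$. For all $z$ and $u>0$,
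$$\int e^{-u\|\theta-z\|^2/2}\mu_S(d\theta)\le u^{-|S|/2}.\tag{3}$$

For $p\ge3$ we propose the prior
$$\Pi(d\theta)=h(\theta)\mu(d\theta)+W\sum_S\pi_S\,f(\theta)\mu_S(d\theta),\tag{4}$$
where $W>0$, $(\pi_S)$ is a probability distribution on models, and
$$h(\theta)=\Big(\frac{\tau}{\ell(\theta)}\Big)^{2a},\qquad \ell(\theta)^2=\tau^2+|\Sigma^{-1}\theta|^2,\qquad a=p-\frac94,$$
$$f(\theta)=\exp\Big\{-\lambda\sum_{g=1}^G|\theta_g|\Big\},\qquad\lambda=\tau^{-1/2}.$$
We always take $\tau\ge(2pK)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

*Remark 1.* If $\pi$ charges only unions of groups, then in the second term of (4) each group is either zero or multi-Laplace, as in the group lasso spike and slab prior of Xu and Ghosh (2015). Other choices of $\pi$ give bi-level sparsity. The first term, which we call the dense component, is integrable if and only if $2a>p$, that is, $p\ge5$. It is then a multiple of a multivariate $t$ distribution.

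### 2.2 The Dense Component and Connection with Stein Estimation

Let $P_x$ and $\delta^\circ$ be the posterior and the posterior median under $h\mu$ alone.

**Lemma 1.** *For all $x$ and $j$ we have $|\delta_j^\circ-x_j|\le10^{-3}$. The density of $\theta_j$ under $P_x$ is positive, is at most $1/2$, is at least $1/5$ within distance $1$ of $\delta^\circ_j$, and gives mass at most $1/10$ to $\{|\theta_j-x_j|>3\}$. Moreover,*
$$R(\theta,\delta^\circ)\le R_0-\frac1{4\ell(\theta)^2}\qquad\text{for all }\theta.\tag{5}$$

*Proof.* In this proof $O(\cdot)$ hides a factor $(2pK)^C$, with $C$ absolute and independent of $C_0$. For $1\le i\le3$, the derivatives of order $i$ of $h$ and of $\log h$ are $O(h\ell^{-i})$ and $O(\ell^{-i})$. Since $|\nabla\log\ell|\le K/\tau$, a shift by $z$ changes these bounds by a factor at most $e^{|z|/(pK)}$.

Put $\xi=D\log h$. Write $Z=Z_j\Sigma e_j+Z'$, with $Z'$ centered and independent of $Z_j$. Taylor's formula gives
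$$\frac{\mathbb E[h(x+Z)\mid Z_j=u]}{h(x)}=1+\xi_j(x)u+c_0+c_2u^2+O(\ell^{-3}e^{|u|}),$$
where $\ell=\ell(x)$, and $c_0,c_2=O(\ell^{-2})$ do not depend on $u$. Multiplied by $\phi(u)$, this is the unnormalized posterior density of $\theta_j-x_j$. For $t=O(\ell^{-1})$, its integral against $\operatorname{sgn}(u-t)$ is $2\phi_0(\xi_j-t)+O(\ell^{-3})$. That integral decreases in $t$ and vanishes at the median. Hence
$$\delta^\circ(x)=x+\xi(x)+O(\ell(x)^{-3}).$$
The assertions preceding (5) follow from these two expansions, because $\ell\ge\tau$.

Next we expand $\xi$ at $\theta$, and now write $\ell=\ell(\theta)$. Up to an error $O(\ell^{-3})$ in $L^1$, the variable $\delta_j^\circ-\theta_j$ equals $\xi_j(\theta)+(e_j+\nabla\xi_j(\theta))^TZ$. This is normal with mean $\xi_j$ and standard deviation $1+D_j\xi_j+O(\ell^{-4})$. Therefore
$$R(\theta,\delta^\circ)-R_0=\phi_0\Big(2\sum_jD_j\xi_j+|\xi|^2\Big)+O(\ell^{-3}).$$
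With $y=\Sigma^{-1}\theta$ we have $\xi=-2ay/\ell^2$, so the expression in parentheses is
$$\frac{4a}{\ell^2}\Big(-p+(a+2)\frac{|y|^2}{\ell^2}\Big)\le-\frac{4a(p-2-a)}{\ell^2}=-\frac a{\ell^2}.$$
Since $a\phi_0\ge0.29$, (5) follows for large $C_0$. ∎

### 2.3 Posterior Median as an Admissible Minimax Thresholding Estimator

The posterior under (4) is proportional to $P_x+O_x$, where
$$O_x(d\theta)=\frac{W f(\theta)e^{-\|\theta-x\|^2/2}}{\mathbb E h(x+Z)}\sum_S\pi_S\mu_S(d\theta).$$
Its median $\delta$ is unique, since $P_x$ has a positive density.

**Lemma 2.** *With $k(x)=e^{-\lambda|x|/2}$ and an absolute constant $C$,*
$$O_x(d\theta)\le2Wk(x)\,e^{\|\theta-x\|-\|\theta-x\|^2/2}\sum_S\pi_S\mu_S(d\theta),\tag{6}$$
$$R(\theta,\delta)-R(\theta,\delta^\circ)\le C^pWk(\theta).\tag{7}$$

*Proof.* The function $\log h$ vanishes at $0$ and has Lipschitz constant at most $aK/\tau\le\lambda/2$. Thus $f(\theta)\le e^{-\lambda|\theta|}\le h(\theta)k(\theta)$. Also $\log(hk)$ is 1-Lipschitz for $\|\cdot\|$, and $\mathbb Eh(x+Z)\ge h(x)/2$. This proves (6).

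If $\delta_j>\delta_j^\circ$, the definition of a median and Lemma 1 give
$$O_x(\theta_j\ge\delta_j)\ge P_x(\delta_j^\circ\le\theta_j<\delta_j)\ge\tfrac15\min(\delta_j-\delta_j^\circ,1).$$
The other case is symmetric. Using (6) and (3), we get
$$|\delta_j-\delta_j^\circ|\le5\int(1+|\theta_j-\delta_j^\circ|)\,O_x(d\theta)\le C2^{p/2}Wk(x).$$
Now sum over $j$ and use $\mathbb Ek(\theta+Z)\le2k(\theta)$. ∎

**Theorem 3.** *Let $p\ge3$, let the design be arbitrary of rank $p$, and suppose that each index $j$ is omitted by some model with $\pi_S>0$. The posterior median $\delta$ under (4) has the following properties.*

*(a) It vanishes on a neighborhood of $0$. On every line of direction $\Sigma e_j$, the coordinate $\delta_j$ vanishes on an interval of positive length.*

*(b) It is admissible.*

*(c) There is $W_0=W_0(p,K,\tau)>0$ such that, for $W\le W_0$, we have $R(\theta,\delta)<R_0$ for every $\theta$.*

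*Proof.* (a) The posterior of $\theta_j$ has an atom at $0$. So wherever $\Pi(\theta_j>0\mid x)=\Pi(\theta_j<0\mid x)$, both probabilities are below $1/2$, and by continuity $\delta_j=0$ nearby. Equality holds at $x=0$ by symmetry. It also holds somewhere on each line, because the difference of the two probabilities tends to $\pm1$ as $t\to\pm\infty$.

(b) We follow the method of Blyth (1951). Here constants may depend on the prior and the design. By (6), $O_x$ has bounded mass, $m\le Ch$, and $\mathbb E[e^{2|\theta-x|}\mid x]\le C$. In particular $|\delta-x|\le C$. Since $\log h$ is Lipschitz, the dense component contributes at least some $c>0$ to the posterior density of $\theta_j$ on $[\delta_j-1,\delta_j+1]$. Hence, with $\psi(t)=\min(t^2,|t|)$,
$$\mathbb E\big[\,|\delta_j+t-\theta_j|-|\delta_j-\theta_j|\ \big|\ x\big]\ge c\psi(t).$$

Suppose that $\delta'(x)=\delta(x)+t(x)$ has risk nowhere larger than that of $\delta$. For $r\ge1$ put $w_r(\theta)=e^{-|\theta|/r}$, so that $\mathbb E[\,|w_r(\theta)/w_r(x)-1|\mid x]\le C/r$. Integrating the risk difference against the finite measure $w_r\Pi$ gives, for large $r$,
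$$0\ge\int mw_r\sum_j\Big(c\psi(t_j)-\frac{C|t_j|}r\Big)dx\ge\frac c2\int mw_r\sum_j\psi(t_j)\,dx-\frac{C'}{r^2}\int hw_r\,dx.$$
The last term tends to $0$ as $r\to\infty$, because $2a>p-2$. Thus $t=0$ almost everywhere.

(c) By (5) and (7), it suffices that $C^pW\sup_\theta(\tau^2+K^2|\theta|^2)k(\theta)\le1/8$. ∎

## 3 Necessary Conditions for Minimaxity

In Lemmas 4–6, $\Pi$ is an arbitrary prior in dimension $p\ge1$, and $\delta(x)=x+\gamma(x)$ is a posterior median that is minimax. Constants may depend on $p$ and $\Sigma$. Integrals over $\mathbb R^p$ are taken in the coordinates $y=\Sigma^{-1}x$, and $B_r=\{|y|\le r\}$.

### 3.1 Size of the Shrinkage

**Lemma 4.** *The functions $\nabla\log m$ and $\gamma$ are bounded, and $c\le\mathbb E[\,|\theta_j-\delta_j|\mid x]\le C$ for all $x$ and $j$, with $c>0$.*

*Proof.* Work on a line of direction $\Sigma e_j$. Apply (2) at $t+1$ with $s=-1$. At least half of the posterior mass lies at or below the median, so
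$$e^{1/2}m(t)/m(t+1)\ge\tfrac12e^{-\gamma_j(t+1)}.$$
Since $(\log m)''\ge-1$, this and its mirror image give
$$\gamma_j(t-1)-2\le(\log m)'(t)\le\gamma_j(t+1)+2.$$

Bounded risk implies that the integrals of $|\gamma|$ over unit balls are uniformly bounded. The same therefore holds for $|\nabla\log m|$. The function $z\mapsto\log m(x+z)+\|z\|^2/2$ is convex, so
$$z^T\nabla\log m(x)\le z^T\nabla\log m(x+z)+\|z\|^2.$$
Integrating over the half of $\{|z|\le1\}$ on which the left side is positive bounds $|\nabla\log m(x)|$.

By (2), there is now a constant $L$ with
$$e^{s^2/2-L|s|}\le\mathbb E[e^{s(\theta_j-x_j)}\mid x]\le e^{s^2/2+L|s|}\qquad\text{for all }s,x.$$
The upper bound shows that all medians and first absolute moments of $\theta_j-x_j$ are bounded. It also shows that these laws are tight and that their weak limits satisfy both inequalities. No point mass satisfies the lower one. Hence the mean absolute deviation stays away from zero. ∎

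Define $b_j=(2\Phi(\gamma_j)-1)/(2\phi_0)$. By Lemma 4, $|b_j|\le|\gamma_j|\le C|b_j|$. The next lemma takes the place of Stein's differential inequality.

**Lemma 5.** *For every smooth, compactly supported $q\ge0$,*
$$\int q|b|^2-2\int b^TDq\le C\int|b|\,\tilde q,\qquad \tilde q(x)=\mathbb E\Big[|Z|^2\sup_{0\le s\le1}|\nabla^2q(x-sZ)|\Big].\tag{8}$$
*Consequently, for $r\ge1$,*
$$\int_{B_r}|b|^2\le Cr^{p-2},\qquad\int_{B_r}|b|\le Cr^{p-1}.\tag{9}$$
*If $p\le2$, then $\gamma=0$ almost everywhere.*

*Proof.* Integrating $R(\theta,\delta)\le R_0$ against $q$ gives
$$\sum_j\int\mathbb E\big[q(x-Z)\,(|Z_j+\gamma_j(x)|-|Z_j|)\big]\le0.$$
Replace $q(x-Z)$ by $q(x)-Z^T\nabla q(x)$. The error is at most $C\int|b|\tilde q$. Let $\Psi(t)=\mathbb E(|Z_j+t|-|Z_j|)$. Then $\Psi'=2\Phi-1$ and $0\le\Psi''\le2\phi_0$, whence $\Psi(\gamma_j)\ge\phi_0b_j^2$. Also
$$\mathbb E[Z(|Z_j+\gamma_j|-|Z_j|)]=2\phi_0b_j\Sigma e_j.$$
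This proves (8).

Now take $q=\zeta(y/r)^2$, where $\zeta$ is smooth, equals $1$ on $B_1$ and vanishes off $B_2$. Then $\tilde q\le Cr^{-2}(1+|y|/r)^{-p-1}$ and $2|b^TDq|\le q|b|^2/2+Cr^{-2}1_{B_{2r}}$. As $b$ is bounded, (8) gives the first bound in (9). The second follows by Cauchy–Schwarz.

If $p\le2$, then $b\in L^2$ by (9). With the same $q$, (8) gives
$$\int_{B_r}|b|^2\le2\|Dq\|_{L^2}\|b\|_{L^2(B_r^c)}+C\|b\|_{L^2}\|\tilde q\|_{L^2}.$$
Here $\|Dq\|_{L^2}$ stays bounded and $\|\tilde q\|_{L^2}\to0$ as $r\to\infty$. Hence $b=0$ almost everywhere. ∎

### 3.2 Connection between the Posterior Median and the Marginal Density

The posterior mean is $x+D\log m$. We now compare it with the posterior median. Exactly linear posterior medians were studied by Barnes et al. (2024). We need a quantitative statement for medians that are close to $x$ only on average.

**Lemma 6.** *There are bounded functions $E_j$ and $F_j$, with $F_j$ uniformly Lipschitz along lines of direction $\Sigma e_j$, such that almost everywhere*
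$$D_j\log m=b_j(1+E_j)-D_jF_j,\tag{10}$$
*and for $r\ge1$,*
$$\int_{B_r}(E_j^2+F_j^2)\le Cr^{p-1/8}.\tag{11}$$
*If $\gamma=0$ almost everywhere, then $m$ is constant.*

*Proof.* Fix a line and drop the index $j$. To accommodate atoms and gaps, write $\nu$ as the image of Lebesgue measure on an open interval $I$ under a nondecreasing map $Q$. The function
$$A(t,v)=\int_I\operatorname{sgn}(w-v)\,\phi(t-Q(w))\,dw$$
decreases strictly in $v$ and has a unique zero $v(t)$. The posterior medians at $t$ form the interval $[Q(v(t)-),Q(v(t)+)]$. Since $A(t,v(t))=0$,
$$M(t):=\partial_tA(t,v)\big|_{v=v(t)}=m(t)\,\mathbb E[\,|\theta_j-\delta(t)|\mid t].$$
By Lemma 4, $M/m$ is bounded above and away from zero.

The derivative $\partial_tA$ is continuous, and $-\partial_vA=2\phi(t-Q(v))$ is locally bounded above and away from zero. So $v(t)$ is strictly increasing and locally Lipschitz. Except at the countably many $t$ for which $Q$ jumps at $v(t)$,
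$$Q(v(t))=t+\gamma(t),\qquad v'(t)=\frac{M(t)}{2\phi(\gamma(t))}.\tag{12}$$
Since $\gamma$ is bounded, $v$ maps $\mathbb R$ onto $I$.

Now introduce
$$H(t)=\int_{w>v(t)}\Phi(t-Q(w))\,dw+\int_{w<v(t)}\Phi(Q(w)-t)\,dw.$$
In both integrals the argument of $\Phi$ is bounded above, because $\gamma$ is bounded. By the bounds on Mills' ratio, each integrand divided by $\phi(t-Q(w))$ lies between $c/(1+|t-Q(w)|)$ and $C$. Hence $H/m$ is also bounded above and away from zero.

The function $H$ is locally Lipschitz. When we differentiate it, the integrands contribute $A(t,v(t))=0$, and only the moving endpoint remains:
$$H'=(2\Phi(\gamma)-1)\,v'=b\,\frac{\phi_0M}{\phi(\gamma)}.\tag{13}$$
This is (10), with the bounded functions
$$F=\log\frac{H}{2\phi_0m},\qquad E=\frac{\phi_0M}{\phi(\gamma)H}-1.$$
In particular $F'$ is bounded.

We prove in the appendix that, for every integer $N\ge1$,
$$\int_{-N^2}^{N^2}|\gamma(t+s)|\,ds\le N^{-2}\quad\Longrightarrow\quad|F(t)|+\Big|\frac{M(t)}{H(t)}-1\Big|\le CN^{-1/2}.\tag{14}$$
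Take $N=\lceil r^{1/8}\rceil$. By Markov's inequality and (9), the hypothesis of (14) fails on a subset of $B_r$ of measure at most $CN^4r^{p-1}\le Cr^{p-1/2}$. On the rest of $B_r$ we have $E^2+F^2\le C(N^{-1}+b^2)$. This proves (11).

If $\gamma=0$ almost everywhere, (14) gives $F\equiv0$ on almost every line. Then (10) gives $D\log m=0$. ∎

### 3.3 Critical Dimension and Critical Group Size

**Theorem 7.** *Let the design be arbitrary of rank $p$, and let $\Pi$ be any prior with a minimax posterior median $\delta$.*

*(a) If $p\le2$, then $\delta(x)=x$ almost everywhere and $m$ is constant.*

*(b) If $p\ge3$, the average $\Lambda(r)$ of $\log m$ over the sphere $|y|=r$ satisfies*
$$\Lambda(r)\ge\Lambda(1)-2(p-2)\log r-C,\qquad r\ge2.$$

*Consequently, a proper prior with a minimax posterior median exists if and only if $p\ge5$.*

*Proof.* Part (a) is contained in Lemmas 5 and 6. For (b), let $\omega_p$ be the area of the unit sphere and set
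$$U=-\frac1{\omega_p}\int_{B_r\setminus B_1}\frac{y^Tb}{|y|^p},\qquad J=\frac1{\omega_p}\int_{B_r\setminus B_1}\frac{|b|^2}{|y|^{p-2}}.$$

In (8) choose $q$ equal to $|y|^{2-p}$ on $B_r\setminus B_1$ and zero off $B_{2r}$, with derivatives of order $i\le2$ bounded by $C(1+|y|)^{2-p-i}$. Then $\tilde q\le C(1+|y|)^{-p}$. Summing (9) over dyadic shells bounds the right side of (8) uniformly in $r$. By (9) again, $B_1$ and $B_{2r}\setminus B_r$ contribute a bounded amount to $\int b^TDq$. Hence
$$J\le2(p-2)U+C.$$
Cauchy–Schwarz gives $U^2\le J\log r$. If $U>2(p-2)\log r$, we combine these inequalities and divide by $U$. In either case,
$$U\le2(p-2)\log r+C.\tag{15}$$

On the other hand, (10) gives
$$\Lambda(r)-\Lambda(1)=\frac1{\omega_p}\int_{B_r\setminus B_1}\frac{y^TD\log m}{|y|^p}=-U+\frac1{\omega_p}\sum_j\int_{B_r\setminus B_1}\frac{y_j}{|y|^p}\,(b_jE_j-D_jF_j).$$
Integrate the term with $D_jF_j$ by parts along lines. The boundary terms are bounded, since $F_j$ is. So the last sum is at most
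$$C+C\sum_j\int_{B_1^c}\big(|y|^{1-p}|b_jE_j|+|y|^{-p}|F_j|\big)$$
in absolute value. By (9), (11) and Cauchy–Schwarz, the shell $2^i\le|y|<2^{i+1}$ contributes at most $C2^{-i/16}$. The integral is therefore bounded, and (15) yields (b).

By Jensen's inequality and (b), $\int m\ge c\int_2^\infty r^{3-p}\,dr$ for some $c>0$. This is infinite for $p=3,4$, so $\Pi$ is improper. For $p\le2$ it is improper by (a). Existence for $p\ge5$ follows from Theorem 3 and Remark 1. ∎

*Remark 2.* The exponent $2(p-2)$ is sharp. Section 2 applies to any fixed $a\in((p-2)/2,\,p-2)$ once $\tau$ is large enough, and then $m\asymp|y|^{-2a}$ at infinity. At the other extreme, a multi-Laplace slab with fixed $\lambda$ gives exponential tails, whatever the prior on the mixing weight. So the prior of Xu and Ghosh (2015), with fixed $\lambda$ and $\sigma$, never has a minimax posterior median.

**Corollary 8.** *Suppose that $X_g^TX_{g'}=0$ for $g\ne g'$. A proper prior with independent groups and a minimax posterior median exists if and only if $m_g\ge5$ for every $g$. In that case each factor of the prior can be taken to be a mixture of a point mass at zero and a multivariate $t$ distribution. The posterior median is then admissible and thresholds each group.*

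*Proof.* The posterior factorizes, and the maximal risk is the sum of the maximal risks of the groups. The $g$th of these is at least $2m_g\phi_0$. Hence the rule is minimax if and only if it is minimax in each group. Apply Theorem 7, and Theorem 3 with $\pi_\emptyset=1$, to each group. The resulting rule is the unique Bayes rule of a proper prior with finite Bayes risk, so it is admissible. ∎

## 4 Group and Bi-level Selection

Theorem 3(c) treats the spikes as a perturbation, and its thresholds may be small. Consistent selection needs the spikes to dominate the posterior whenever the truth is sparse. We now show that this is compatible with minimaxity when $p$ is large.

### 4.1 Hyperparameter Specification

Fix $K$, and put $\alpha=10^{-3}$ and $\eta=\alpha^3/(100K)$. In (4) we take
$$W=e^{(1+\eta)p/2},\qquad\tau=e^{c_*p},\qquad\pi_S=0\ \text{ for }|S|>\varepsilon p,\tag{16}$$
where $\varepsilon,c_*>0$ depend only on $K$ and are chosen below. Otherwise $\pi$ is arbitrary. With this $W$, a sparse model competes with the dense component only if its lack of fit is at most about $(1+\eta)p$. Noise alone accounts for about $p$, so such a model is close to the truth with high probability.

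### 4.2 Minimaxity

**Theorem 9.** *For every $K$ there are $\varepsilon,c_*>0$ and $p_0$ with the following property. For $p\ge p_0$ and $K^{-1}I\preceq\Sigma\preceq KI$, the prior given by (4) and (16) is proper, its posterior median $\delta$ is admissible, and $R(\theta,\delta)<R_0$ for every $\theta\in\mathbb R^p$.*

*Proof.* Propriety is in Remark 1. The proof of Theorem 3(b) applies to every $W$ and $\pi$, and gives admissibility. By (5), it remains to show that
$$\mathbb E_\theta\sum_j\Delta_j\le\frac1{8\ell(\theta)^2},\qquad\Delta_j=|\delta_j-\theta_j|-|\delta^\circ_j-\theta_j|.\tag{17}$$
If $|\theta|>\tau$, this follows from (7), since $\ell(\theta)^2k(\theta)\le(1+K^2)\tau^2e^{-\sqrt\tau/2}$ is doubly exponentially small in $p$. Assume from now on that $|\theta|\le\tau$.

*Step 1: a typical event.* Let $\mathcal E$ be the event on which the following hold.

- $(1-\eta)p\le\|Z\|^2\le4p$.
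- For every $|S|\le\varepsilon p$, the $\|\cdot\|$-orthogonal projection of $Z$ on $V_S+\mathbb R\theta$ has squared norm at most $\eta p$.
- At least $p/10$ indices have $|Z_j|\ge1.1$, and at most $4\alpha p$ have $|Z_j|\le3\alpha$.

The first condition fails with exponentially small probability by chi-square tail bounds. The second fails with probability at most $(e/\varepsilon)^{\varepsilon p}2^{(\varepsilon p+1)/2}e^{-\eta p/4}$, and we fix $\varepsilon\le\eta$ so that this is exponentially small.

For the third, replace the two indicators by piecewise linear functions of $|Z_j|$, with transitions on $[1.1,1.5]$ and $[3\alpha,4\alpha]$. The resulting sums have means at least $0.13p$ and at most $3.2\alpha p$. They are $C\sqrt{Kp}$-Lipschitz in $\Sigma^{-1/2}Z$, so Gaussian concentration applies. Altogether $\mathbb P(\mathcal E^c)\le e^{-c_1p}$ for large $p$, with $c_1=c_1(K)>0$.

For every $x$, (6) and (3) give $O_x\{\theta':\|\theta'-x\|>4\sqrt p\}\le C2^pe^{-3p}$. Together with Lemma 1, this implies $|\delta_j-x_j|\le4\sqrt p$. Hence $\sum_j\Delta_j\le5p^{3/2}$ always.

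*Step 2: distant sparse vectors have little mass.* On $\mathcal E$, for $\theta'\in V_S$ with $|S|\le\varepsilon p$ and $r=\|\theta'-\theta\|$,
$$\|x-\theta'\|^2\ge(1-\eta)p-2\sqrt{\eta p}\,r+r^2\ge(1-3\eta)p+r^2/2.$$
So (6) bounds $O_x$ by $2e^{2\eta p+2\sqrt p+r-r^2/4}\sum_S\pi_S\mu_S$. We have $|\theta'-\theta|^2\le Kr^2$ and $r^2e^{r-r^2/4}\le Ce^{-r^2/5}$. Using (3), we obtain on $\mathcal E$, for large $p$,
$$\Gamma:=\int_{|\theta'-\theta|^2>\alpha^3p/2}|\theta'-\theta|^2\,O_x(d\theta')\le CK\,5^{\varepsilon p/2}e^{2\eta p+2\sqrt p-\alpha^3p/(20K)}\le e^{-\eta p}.$$

*Step 3: the effect of the spikes on one coordinate.* Let $o=O_x(\mathbb R^p)$, $\omega=\min(o,1)$ and
$$v_j^2=o^{-1}\int(\theta_j'-\theta_j)^2\,O_x(d\theta').$$
A median of the $j$th marginal of $O_x/o$ lies within $\sqrt2v_j$ of $\theta_j$, and $\delta_j$ lies between that median and $\delta_j^\circ$. Thus
$$\Delta_j\le\big(\sqrt2v_j-|\delta_j^\circ-\theta_j|\big)_+.\tag{18}$$
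Also $|P_x(\theta_j'\le\delta_j)-1/2|\le o/2$. If $o<2/5$, Lemma 1 then gives $|\delta_j-\delta_j^\circ|\le5o/2$. If $o\ge2/5$, we use (18). In both cases
$$\Delta_j\le4\omega(1+v_j).\tag{19}$$

There is a gain when $v_j\le\alpha$ and $|\delta_j^\circ-\theta_j|\ge1$. Suppose that $\delta_j^\circ\ge\theta_j+1$, and put $d=\delta_j^\circ-\omega/2\ge\theta_j+1/2$. By Lemma 1 and Chebyshev's inequality,
$$(P_x+O_x)(\theta_j'\le d)\ge\frac12-\frac\omega4+(1-4\alpha^2)o>\frac{1+o}2.$$
Hence $\theta_j-\sqrt2\alpha\le\delta_j\le d$. The other sign is symmetric, and so
$$\Delta_j\le-\omega/2.\tag{20}$$

*Step 4: summation.* Work on $\mathcal E$, and first suppose that $\sum_jv_j^2\le\alpha^3p$. At most $\alpha p$ indices have $v_j>\alpha$. Call $j$ exceptional if $v_j>\alpha$ or $|Z_j|\le3\alpha$. There are at most $5\alpha p$ exceptional indices, and by Cauchy–Schwarz the sum of $1+v_j$ over them is at most $6\alpha p$.

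Every other index has $|\delta_j^\circ-\theta_j|\ge2\alpha$, so $\Delta_j\le0$ by (18). At least $(1/10-\alpha)p$ of these indices satisfy (20). By (19),
$$\sum_j\Delta_j\le\omega p\Big(24\alpha-\frac1{20}+\frac\alpha2\Big)\le0.$$

If instead $\sum_jv_j^2>\alpha^3p$, then $\sum_jv_j^2\le2\Gamma/o$. In this case (19) gives $\sum_j\Delta_j\le24\alpha^{-3}\Gamma$.

Combining the two cases with Steps 1 and 2,
$$\mathbb E_\theta\sum_j\Delta_j\le24\alpha^{-3}e^{-\eta p}+5p^{3/2}e^{-c_1p}.$$
Take $c_*=\min(\eta,c_1)/3$. Since $\ell(\theta)^2\le(1+K^2)e^{2c_*p}$, (17) holds for large $p$. ∎

### 4.3 Oracle Property

Let $\mathsf P_S$ be the $\|\cdot\|$-orthogonal projection on $V_S$. Then $\hat\theta^S=\mathsf P_Sx$ is the least squares estimator in model $S$. If $\theta\in V_S$, it is exactly normal with mean $\theta$ and covariance at most $\Sigma$. Let $s_j$ be the standard deviation of $\hat\theta_j^S$.

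**Theorem 10.** *In the setting of Theorem 9, let $p\to\infty$ with $K$ fixed. Suppose that $\theta\in V_S$, $|\theta|\le\tau^{1/3}$, $\log(1/\pi_S)\le\eta p/4$, and*
$$\Xi:=\sum_{T\ne S}\Big(\frac{\pi_T}{\pi_S}\Big)^{1/2}2^{|T\setminus S|}\exp\Big\{-\frac{|\theta_{S\setminus T}|^2}{10K}\Big\}\to0.$$
*Then $\mathbb P(\delta_j=0\text{ for all }j\notin S)\to1$, and $\max_{j\in S}|\delta_j-\hat\theta_j^S|/s_j\to0$ in probability.*

*Proof.* Take $e^{-\|x-\theta'\|^2/2}$ as the likelihood, and put $\rho_T=\|x-\mathsf P_Tx\|$. The unnormalized posterior mass of the dense component is at most $1$, and that of model $T$ is at most $W\pi_Te^{-\rho_T^2/2}$.

With probability tending to one, $\rho_S^2\le\|Z\|^2\le(1+\eta/4)p$. Within model $S$ the posterior is a normal law $\mathcal N$ reweighted by $f$, where $\mathcal N$ has mean $\hat\theta^S$ and marginal standard deviations $s_j$. On the above event,
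$$\int(1-f)\,d\mathcal N\le\lambda\sqrt p\,\big(\tau^{1/3}+3\sqrt{Kp}\big)\to0.$$
So model $S$ has mass $(1-o(1))W\pi_Se^{-\rho_S^2/2}\ge(1-o(1))e^{\eta p/8}$, and the dense component is negligible.

For $T\ne S$,
$$\rho_S^2-\rho_T^2=\|(\mathsf P_{S\cup T}-\mathsf P_S)x\|^2-\|(\mathsf P_{S\cup T}-\mathsf P_T)x\|^2.$$
The first term is $\chi^2_{|T\setminus S|}$. The second is noncentral chi-square with noncentrality $\|\theta-\mathsf P_T\theta\|^2\ge|\theta_{S\setminus T}|^2/K$. Hölder's inequality with exponents $3/2$ and $3$ gives
$$\mathbb Ee^{(\rho_S^2-\rho_T^2)/4}\le2^{|T\setminus S|}e^{-|\theta_{S\setminus T}|^2/(10K)}.$$
Therefore the square root of $\sum_{T\ne S}(\pi_T/\pi_S)e^{(\rho_S^2-\rho_T^2)/2}$ has expectation at most $\Xi$.

It follows that the total variation distance between the posterior and $\mathcal N$ tends to zero in probability. Both assertions about the marginal medians follow. ∎

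We give two examples. In each, $\pi$ is restricted to $|T|\le\varepsilon p$, and we assume $|\theta|\le e^{c_*p/3}$.

- **Group selection.** Let $\pi_T\propto\prod_{g\subset T}p^{-3}4^{-m_g}$ on unions of groups, and let $S$ be the union of the nonzero groups. Then
$$1+\Xi\le(1+p^{-3/2})^G\prod_{g\subset S}\big(1+p^{3/2}2^{m_g}e^{-|\theta_g|^2/(10K)}\big).$$
Theorem 10 applies if $\sum_{g\subset S}(m_g+\log p)=o(p)$ and each nonzero group has $|\theta_g|^2\ge30K(m_g+\log p)$.

- **Bi-level selection.** Let $\pi_T\propto p^{-3g(T)-3|T|}$, where $g(T)$ counts the groups met by $T$, and let $S$ be the support of $\theta$. Then
$$1+\Xi\le(1+2p^{-3/2})^p\prod_{j\in S}\big(1+p^3e^{-\theta_j^2/(10K)}\big).$$
Theorem 10 applies if $|S|\log p=o(p)$ and $\min_{j\in S}\theta_j^2\ge50K\log p$.

By Gaussian tail bounds, with probability tending to one, every nonzero group in the first example contains an index with $|\hat\theta_j^S|\ge1$. In the second example this holds for every $j\in S$. So $\delta$ selects exactly the true groups in the first case and exactly the true variables in the second. Any fixed set of its coordinates has the asymptotic normal law of the oracle estimator.

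## 5 Discussion

Under squared error, a thresholding rule cannot be both minimax and admissible. Under absolute error the posterior median can be both, and the critical dimensions three and five are those known for the posterior mean. In high dimension it can have the oracle property as well. This does not contradict Leeb and Pötscher (2008), whose theorem keeps the dimension fixed. The results support the posterior median as a default sparse estimator, and Theorem 7 shows that a polynomial tail is necessary if it is never to lose to least squares.

Our constants are chosen for the proofs and are very conservative, and we have not studied the estimator numerically. The dense component is very diffuse, so the spikes have small prior probability even when they dominate the posterior. Theorem 10 restricts the signal to at most exponentially many standard errors, although Theorem 9 has no such restriction. It remains open to find the largest spike compatible with minimaxity at a given small group size, and to treat unknown $\sigma^2$.

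## Appendix A: Proof of (14)

Since $F$ and $M/H$ are bounded, we may assume that $N$ is large. Translate so that $t=0$, and rescale $\nu$ so that $M(0)=1$. The functions $M$, $H$ and $m$ are comparable. Hence $M(s)\le Ce^{L|s|}$ for all $s$, by Lemma 4. By (13), $|(\log H)'|\le C|\gamma|$, so the hypothesis of (14) gives $M\le C$ on $[-N^2,N^2]$.

Substitute $w=v(s)$ in the integrals for $m$, $M$ and $H$, and use (12). With $z=s-t+\gamma(s)$,
$$\begin{pmatrix}m(t)\\M(t)\\H(t)\end{pmatrix}=\int\begin{pmatrix}\phi(z)\\ \operatorname{sgn}(s-t)\,z\,\phi(z)\\ \Phi(-\operatorname{sgn}(s-t)\,z)\end{pmatrix}\frac{M(s)}{2\phi(\gamma(s))}\,ds.$$
As $\gamma$ is bounded, replacing $\gamma(s)$ by $0$ changes each integrand by at most $C|\gamma(s)|e^{-(s-t)^2/4}M(s)$. For $|t|\le N^2/2$ the integral of this bound is $O(N^{-2})$. Hence, on that interval and up to errors $O(N^{-2})$,
$$2\phi_0m=\phi*M,\qquad M=\kappa*M,\qquad H=\kappa_1*M,\tag{21}$$
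where $\kappa(u)=|u|\phi(u)/(2\phi_0)$ and $\kappa_1(u)=\Phi(-|u|)/(2\phi_0)$ are probability densities.

The middle relation says that $M$ is nearly harmonic for a symmetric random walk. Put $\tilde M=M1_{[-N^2,N^2]}$. Then $|\tilde M-\kappa*\tilde M|$ is bounded everywhere, and is $O(N^{-2})$ on $[-N^2/2,N^2/2]$. For $i\le N$, Chebyshev's inequality shows that $\kappa^{*i}$ gives mass $O(N^{-3})$ to $\{|u|>N^2/4\}$. Thus, for $|t|\le N^2/4$,
$$|\tilde M-\kappa^{*N}*\tilde M|(t)\le\sum_{i=0}^{N-1}\big(\kappa^{*i}*|\tilde M-\kappa*\tilde M|\big)(t)\le C/N.$$

We now use the central limit theorem in total variation (Sirazhdinov and Mamatov, 1962). It states that if a density has a finite third absolute moment, its $N$-fold convolution is within $O(N^{-1/2})$ in $L^1$ of the normal density with the same mean and variance. Here that normal law is $N(0,2N)$, and shifting it by $t$ changes it by $O(|t|N^{-1/2})$ in $L^1$. Since $\tilde M$ is bounded,
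$$|M(t)-1|\le C(1+|t|)N^{-1/2},\qquad|t|\le N^2/4.$$

Insert this in the first and third relations of (21) at $t=0$, using $M(s)\le Ce^{L|s|}$ for the tails. We obtain $2\phi_0m(0)=1+O(N^{-1/2})$ and $H(0)=1+O(N^{-1/2})$. Together with $M(0)=1$, this is (14). ∎
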